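# Differential privacy of resilient consensus when faulty agents signal through the non-faulty ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents seeking consensus when up to $f$ of them, $1\le f<n/2$, are faulty. The faulty agents know the initial conditions and see the current messages. An eavesdropper observes only the messages of the non-faulty agents and the consensus value, and the faulty agents may try to encode private data in this observation. We show that, on every digraph and for every $\varepsilon$, pure $\varepsilon$-differential privacy against all such attacks forces the fault-free consensus value to be a constant. We then study the smallest $\gamma$ for which a non-trivial algorithm can be $(\varepsilon,\gamma)$-differentially private, on the complete digraph with faulty agents that send the same value to all neighbors. For fixed $f$ and $\varepsilon$ it is $e^{-\Theta(n)}$. For fixed small $\varepsilon$ and $f$ up to a small multiple of $n/\ln^3 n$, the exponent is of order $n/f^2+\sqrt{n/f}$. This is exact up to constants for $f\le(n/\ln n)^{1/3}$, and up to logarithmic factors beyond.

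## 1 Introduction

A network that must agree on a value has two things to protect: the agreement, against faulty agents, and the individual data, against eavesdroppers. Fiore and Russo (2019) combined these requirements in their Differentially Private Mean-Subsequence-Reduced (DP-MSR) algorithm. As is customary, their faulty agents are omniscient. Their definition of privacy concerns the messages of the non-faulty agents.

This combination creates a threat that neither requirement has alone. A faulty agent can adapt its messages to someone else's initial condition. Its neighbors react, and their reactions carry the secret to an eavesdropper who never hears the faulty agent.

The privacy guarantee of Fiore and Russo (2019, Proposition 4) limits this threat by assumption. Faulty agents must add the prescribed noise, and the dependence of their signals on the initial conditions must decay geometrically. Other attackers are left to future work. Here we ask a question about all algorithms: *can agents listen to each other enough to agree without becoming a channel for the faulty ones, and if not, how small can the leak be?* We first review the closest work.

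**Differential Privacy.** Private consensus without faults was studied by Huang et al. (2012) and Nozari et al. (2017). Liu et al. (2024) developed a vector counterpart of DP-MSR. Lower bounds such as those of Cheu et al. (2021) measure how much faulty users damage the *accuracy* of a private protocol, whereas we measure the damage to *privacy*. Leaks caused by corrupted parties are studied in cryptography under other definitions (Mironov and Stephens-Davidowitz, 2015; Alon et al., 2020). A recent preprint (*Certified Agentic Integrity*, 2026) uses differential privacy with respect to an agent's entire policy to certify teams of language models.

**Resilient Consensus and Coin Flipping.** Without noise, the MSR algorithm reaches consensus on $(2f+1)$-robust digraphs (Vaidya et al., 2012; LeBlanc et al., 2013). The influence of omniscient players on a random common outcome is the subject of collective coin flipping. From that literature we use resilient functions (Ajtai and Linial, 1993), the tilting argument of Goldreich et al. (1998), and the idea of corrupting players at random according to their influence (Haitner and Karidi-Heller, 2020). Those works concern the law of the outcome alone. We must control its joint law with all the non-faulty messages.

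### 1.1 Contributions of the paper

Let $\gamma^*$ be the smallest additive privacy parameter that a non-trivial algorithm can achieve on the complete digraph against malicious agents. Precise definitions are in Section 3.

**(i)** For every $\varepsilon>0$ and $1\le f<n/2$, we prove that $\gamma^*\ge e^{-100(1+\varepsilon)n/f}$. Thus pure differential privacy is impossible, and some restriction on the attacker is needed in any guarantee like that of DP-MSR.

**(ii)** For fixed $\varepsilon\le10^{-5}$, large $n$ and $f\le c_\varepsilon n/\ln^3n$, we prove that
$$c_\varepsilon\Big(\frac n{f^2}+\sqrt{\frac n{f\ln^3n}}\Big)\le\ln\frac1{\gamma^*}\le C_\varepsilon\Big(\frac n{f^2}+\sqrt{\frac{n\ln n}f}\Big).$$
The behavior changes near $f=n^{1/3}$, and the leak can still be smaller than every power of $1/n$ when $f=n/\ln^6n$.

The impossibility results hold on every digraph, for real-valued messages and infinite time horizons. The algorithm behind (ii) also has a version for Byzantine agents, with a weaker exponent.

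## 2 Mathematical Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants $c_\varepsilon,C_\varepsilon$ may depend on $\varepsilon$. We write $x^+=\max\{x,0\}$ and $\mathbb E[X;O]=\mathbb E[X\mathbf 1_O]$.

### 2.1 Probability theory

The law $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. We use the Azuma–Hoeffding inequality, Itô calculus for continuous martingales, and two Chernoff bounds. If $X$ is a sum of independent indicators with mean $\lambda$, then
$$\mathbb P\{X\ge a\}\le e^{-a}\quad(a\ge8\lambda),\qquad \mathbb P\{X\le\lambda/2\}\le e^{-\lambda/8}.$$

### 2.2 Resilient functions

**Theorem 1** (Ajtai and Linial, 1993; Meka, 2017, Theorem 1.2). *For all large $n$ there is a function $g:\{0,1\}^n\to\{0,1\}$ with the following properties under uniform inputs. First, $\mu:=\mathbb P\{g=1\}\in[0.4,0.6]$. Second, for every set of at most $f$ coordinates, the remaining coordinates fail to determine $g$ with probability at most $Cf\ln^2n/n$.*

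## 3 Problem Formulation

The agents are the $n$ nodes of a digraph, with initial conditions $\theta_0\in\mathbb R^n$. At each step $k\ge0$, each agent sends a real message to its out-neighbors.

An *algorithm* specifies two things by Borel kernels:

- the law of each message, given the sender's initial condition and the messages it sent and received at earlier steps;
- the law of each agent's *final value*, given its initial condition and all the messages it ever sends or receives.

Different agents randomize independently. Algorithms with internal states and private noise take this form once those are integrated out, the final value being the limit of the state.

### 3.1 Adversary model and consensus

A set $\mathcal F$ of at most $f$ agents is faulty, where $1\le f<n/2$. It is fixed before the execution, and $\mathcal H$ denotes its complement.

An *attack law* chooses the faulty messages at step $k$, possibly at random. It may use $\theta_0$ and all messages of $\mathcal H$ up to and including step $k$. Access to the current step is standard in coin flipping, but goes beyond the state-dependent laws written down by Fiore and Russo. The attack is *malicious* if each faulty agent sends the same value to all its out-neighbors. A *Byzantine* attack has no such restriction.

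A *consensus algorithm* is one for which, under every attack of the type considered, the final values of $\mathcal H$ almost surely equal a common value $\theta_\infty$. It is *informative* if there are two initial conditions and a Borel set $\mathcal B$ such that, without faults, $\mathbb P\{\theta_\infty\in\mathcal B\}$ is at least $2/3$ for one and at most $1/3$ for the other. Our lower bounds need no other form of validity.

### 3.2 Differential privacy

Fix $\delta>0$. Two initial conditions are *adjacent* if they differ only at one non-faulty agent, and by at most $\delta$.

The *observation* consists of all messages of $\mathcal H$ together with $\theta_\infty$. Including $\theta_\infty$ adds nothing when the messages converge to it, as in DP-MSR. The faulty messages must be excluded, since an omniscient agent could simply announce $\theta_0$.

**Definition 1.** A consensus algorithm is *$(\varepsilon,\gamma)$-private* if, for every $\mathcal F$, every attack law, all adjacent $\theta_0,\theta_0'$ and every Borel set $\mathcal O$ of observations,
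$$\mathbb P_{\theta_0}\{\mathcal O\}\le e^\varepsilon\,\mathbb P_{\theta_0'}\{\mathcal O\}+\gamma.\tag{1}$$

The additive term is that of Dwork et al. (2006). Pure differential privacy is the case $\gamma=0$.

### 3.3 Problem statement

Attacks are malicious unless stated otherwise. Our goal is to estimate $\gamma^*=\gamma^*(n,f,\varepsilon)$, the infimum of $\gamma$ over informative $(\varepsilon,\gamma)$-private consensus algorithms on the complete digraph. An algorithm for any other digraph can be run on the complete one, so lower bounds on $\gamma^*$ hold for every topology.

## 4 The predictive sampling algorithm

In Sections 4 and 5 the digraph is complete, $\varepsilon\le1$ and $f\le n/16$. We assume that
$$L:=\max\Big\{\frac{\varepsilon^2n}{f^2},\ \varepsilon\sqrt{\frac n{f\ln^3n}}\Big\}$$
exceeds a sufficiently large absolute constant.

The agents choose a point of a grid $z_1<\dots<z_N$ with spacing $\Delta$, where $2\le N\le e^{n/8}$. Each grid point $z$ has a codeword $\chi(z)\in\{\pm1\}^n$, and any two codewords differ in at least $n/4$ positions. Such codewords can be chosen greedily, since a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube.

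**Algorithm 1.** The parameters are an integer $r\ge0$ and a real $d\ge1$. Set $\eta_0=\varepsilon/(24f)$ and $\eta=\varepsilon/(24d)$. Ill-formed messages are replaced by a default.

1. *Transmit phase (step 0).* Agent $i$ sends $\theta_{0,i}+\mathrm{Lap}(2\delta/\varepsilon)$ and $nr$ fair bits, encoded as one real number.

2. *Weighting phase.* Every agent projects the noisy values onto $[z_1,z_N]$, obtaining $v_1,\dots,v_n$. It sets $w(z)\propto e^{\eta_0\,\mathrm{dep}(z)}$, with total weight one, where
$$\mathrm{dep}(z)=\min\big\{\#\{i:v_i\le z+\Delta/2\},\ \#\{i:v_i\ge z-\Delta/2\}\big\}.$$

3. *Election phase.* For $k=1,\dots,n$, every agent computes $\iota_k\in\{0,1\}$ as a product of $r$ evaluations of $g$. Each evaluation uses one fresh bit from each agent. If $r=0$, then $\iota_k=1$.

4. *Sampling phase (steps $k=1,\dots,n$).* Agent $k$ alone speaks. It sends a random $y_k\in\{\pm1\}$ with mean $\eta\iota_k\sum_zw(z)\chi_k(z)/\sum_zw(z)$. Every agent then updates
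$$w(z)\gets w(z)\big(1+\eta\iota_k\chi_k(z)y_k\big).$$

5. *Decision phase.* The final value is the smallest maximizer of $w$.

The initial weights are those of the exponential mechanism (McSherry and Talwar, 2007), but no single agent can be trusted to sample from them. Instead, as in a Pólya urn, each agent samples from the current predictive law. The bits then look like a noisy copy of a random codeword, on which no agent has much influence.

## 5 Properties of the algorithm

### 5.1 Correctness

Under a malicious attack all agents hold the same weights, so they always agree. We now show that their decision is, with high probability, a function of the non-faulty messages alone.

Let $x^\circ$ denote the step-0 messages of $\mathcal H$. Let $\mathcal J$ be the set of $k\in\mathcal H$ for which $x^\circ$ forces $\iota_k=1$. Let $\mathcal D$ be the set of $k\notin\mathcal J$ for which some choice of the faulty bits gives $\iota_k=1$.

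Put $n'=n\mu^r$. We call $x^\circ$ *good* if $|\mathcal D|\le d$ and any two codewords differ in at least $n'/32$ positions of $\mathcal J$.

**Lemma 1.** *The parameters $r,d$ can be chosen so that $\eta^2n'\ge cL$ and, for every $\mathcal F$, $x^\circ$ is good with probability at least $1-2N^2e^{-cL}$.*

**Proof.** If $L=\varepsilon^2n/f^2$, take $r=0$ and $d=f$. Then $\mathcal J=\mathcal H$, $\mathcal D=\mathcal F$, and $x^\circ$ is always good.

Otherwise put $\rho=f\ln^3n/n=\varepsilon^2/L^2$. The inequality $L>\varepsilon^2n/f^2$ gives $L<f/\ln^3n$, so $1\le L/\rho\le n$. Take the largest $r$ with $n'\ge L/\rho$. Then $n'\le2.5L/\rho$ and $r\le2\ln n$.

By Theorem 1, an evaluation of $g$ is forced to be $1$ with probability at least $\mu-C\rho/\ln n$. It can be made $1$ with probability at most $\mu+C\rho/\ln n$. Since $\rho$ is small, the two corresponding probabilities for $\iota_k$ lie between $(1-C\rho)\mu^r\ge\mu^r/2$ and $(1+C\rho)\mu^r\le2\mu^r$. These events are independent over $k$.

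It follows that $\mathbb E|\mathcal D|\le2C\rho n'+2f\mu^r\le C_1L$ for an absolute constant $C_1\ge1$. With $d=8C_1L$ we get $\mathbb P\{|\mathcal D|>d\}\le e^{-L}$.

Two codewords differ in at least $n/8$ positions of $\mathcal H$, hence on average in at least $n'/16$ positions of $\mathcal J$. This number falls below $n'/32$ with probability at most $e^{-n'/128}\le e^{-L/128}$. Take a union bound over pairs.

Finally, $\eta^2n'\ge\varepsilon^2L/(576d^2\rho)=L^3/(576d^2)\ge cL$. ∎

We use these parameters from now on. Fix a good $x^\circ$. Let $w_0^\circ$ be the initial weights obtained when all faulty values are replaced by $z_1$. For $y=(y_k)_{k\in\mathcal H}$, define
$$w^\circ(z)=w_0^\circ(z)\prod_{k\in\mathcal J}\big(1+\eta\chi_k(z)y_k\big),\qquad P^\circ(y)=2^{-|\mathcal H|}\sum_zw^\circ(z).$$
These objects do not depend on the attack. The law $P^\circ$ arises by drawing $z^*\sim w_0^\circ$ and then drawing independent $y_k$ with means $\eta\chi_k(z^*)\mathbf 1_{k\in\mathcal J}$.

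We say that $y$ *selects* $z$ if $w^\circ(z)>e\cdot w^\circ(z')$ for all $z'\ne z$.

**Lemma 2.** *For good $x^\circ$ and every malicious attack:*

*(a) $e^{-\varepsilon/4}\le\mathbb P\{y\mid x^\circ\}/P^\circ(y)\le e^{\varepsilon/4}$;*

*(b) if $y$ selects $z$, then $\theta_\infty=z$;*

*(c) $P^\circ\{y\text{ does not select }z^*\}\le2Ne^{-\eta^2n'/64}$.*

**Proof.** By conditioning, we may assume that the attack is deterministic. The faulty values change each depth by at most $f$, and hence each initial weight by a factor within $e^{\pm2\eta_0f}$. The updates indexed by $\mathcal D$ contribute a factor within $e^{\pm2\eta d}$. So the final weights are within $e^{\pm\varepsilon/6}$ of $w^\circ$, which gives (b).

Let $\Sigma_k$ be the total weight after step $k$, so that $\Sigma_0=1$. Then
$$\mathbb P\{y\mid x^\circ\}=\prod_{k\in\mathcal H}\frac{\Sigma_k}{2\Sigma_{k-1}}=2^{-|\mathcal H|}\,\Sigma_n\prod_{k\in\mathcal F}\frac{\Sigma_{k-1}}{\Sigma_k}.$$
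A factor in the last product equals $1$ unless $k\in\mathcal D$, so that product is within $e^{\pm2\eta d}=e^{\pm\varepsilon/12}$. This gives (a).

The probability in (c) is at most
$$\sum_{z\ne z'}\sum_y2^{-|\mathcal H|}\sqrt{e\,w^\circ(z)w^\circ(z')}\le\sqrt e\,(1-\eta^2)^{n'/64}\sum_{z\ne z'}\sqrt{w_0^\circ(z)w_0^\circ(z')},$$
and the last sum is at most $N$. ∎

### 5.2 Accuracy

**Proposition 1.** *Suppose that the non-faulty initial conditions lie in $[z_1,z_N]$, and let $2f/n\le t\le1/8$. Under every malicious attack, $\theta_\infty$ is within $\Delta/2+16\delta t/\varepsilon$ of their convex hull, except with probability*
$$CN^2e^{-cL}+2e^{-nt^2/2}+2Ne^{-\eta_0nt}.$$
*In particular, Algorithm 1 is informative for $N=2$ and $\Delta=5\delta/\varepsilon$.*

**Proof.** Each Laplace variable exceeds $16\delta t/\varepsilon$ with probability $e^{-8t}/2\le1/2-2t$. Except with probability $e^{-nt^2/2}$, at most $n/2-3nt/2$ of the non-faulty ones do so. The same holds for the lower tail.

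When both bounds hold, every grid point outside the stated range has depth at most $f+n/2-3nt/2\le n/2-nt$. The grid point nearest to a median has depth at least $n/2$. Hence $z^*$ is outside the range with probability at most $Ne^{-\eta_0nt}$, and Lemmas 1 and 2 give the bound.

For the last claim, take $t=1/8$ and all initial conditions equal to $z_1$, or all equal to $z_2$. The failure probability is below $1/3$ because $L$ is large and $L\le\varepsilon n/f\le n$. ∎

### 5.3 Differential privacy

**Proposition 2.** *Algorithm 1 is $(\varepsilon,CN^2e^{-cL})$-private against malicious agents.*

**Proof.** By Lemmas 1 and 2, except with probability $CN^2e^{-cL}$, $x^\circ$ is good and $y$ selects some point. On this set the observation is a fixed function of $(x^\circ,y)$.

Passing to an adjacent initial condition changes the density of $x^\circ$ by a factor at most $e^{\varepsilon/2}$. By Lemma 2(a), it changes $\mathbb P\{y\mid x^\circ\}$ by a factor at most $e^{\varepsilon/2}$, however the attack reacts. ∎

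**Proposition 3.** *Suppose that $L_B:=(\varepsilon^2n/f^2)^{1/3}$ is sufficiently large. Run Algorithm 1 with $r=0$ and $\eta=\eta_0=\varepsilon/(16fL_B)$, each agent using the messages it received. Then run noise-free MSR starting from the decisions. The result is a consensus algorithm that is $(\varepsilon,CNe^{-cL_B})$-private against Byzantine agents. It is informative for $N=2$ and $\Delta=5\delta/\varepsilon$.*

**Proof.** Since $n>3f$, MSR reaches consensus, and it keeps the non-faulty states constant if they start equal (Vaidya et al., 2012).

Fix $x^\circ$ and the randomness of the attack. At each step, the weights of a non-faulty agent are within $e^{\pm4\eta f}$ of the corresponding partial products defining $w^\circ$. So the conditional mean of $y_k$ differs from its value under $P^\circ$ by at most $16\eta^2f$.

Compare two attacks, or one attack and $P^\circ$. Each step of the log-likelihood ratio of $y$ is bounded by $b=64\eta^2f$ and has conditional mean at most $2b^2$. Moreover, $\eta^2n=L_B/256$ and $nb^2=\varepsilon^2/(16L_B)$. As in Dwork et al. (2010), Azuma's inequality shows that under the first law the log-likelihood ratio exceeds $\varepsilon/2$ with probability at most $e^{-L_B/2}$.

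By Lemma 2(c), $y$ therefore selects a point except with probability $CNe^{-cL_B}$. In that case all non-faulty agents decide on this point and send nothing else during MSR. The proofs of Propositions 1 and 2 now apply, with this tail bound in place of Lemma 2(a). ∎

## 6 Limits that hold for every algorithm

Fix an $(\varepsilon,\gamma)$-private consensus algorithm, an initial condition $\theta_0$ and a Borel set $\mathcal B$. We single out the executions that stay undecided for an unusually long time. Privacy forces these executions to be nearly recognizable from the observation, so no attack can make them much more likely. We then exhibit attacks that do.

### 6.1 Late decisions

**Lemma 3.** *Consider two attacks by the same set $\mathcal F$ at $\theta_0$, driven by the same auxiliary randomness $\omega$. Let $\mathbf P,\mathbf P'$ be the joint laws of $\omega$ and the observation. If an event $O$ satisfies $\mathbf P(O)\ge e^{3\varepsilon}\mathbf P'(O)$, then*
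$$\mathbf P(O)\le\kappa:=\frac{(1+e^\varepsilon)\gamma}{1-e^{-\varepsilon}}.$$

**Proof.** Fix $\omega$ and an adjacent $\theta_0'\ne\theta_0$. Take two attack laws that equal the given attacks at $\theta_0$ and coincide at $\theta_0'$. Apply (1) from $\theta_0$ to $\theta_0'$ with the first law, and back with the second. Integrating over $\omega$ gives $\mathbf P(O)\le e^{2\varepsilon}\mathbf P'(O)+(1+e^\varepsilon)\gamma$, and the claim follows. ∎

**Continuous transcripts.** We reveal each message gradually, as in stochastic localization (El Alaoui and Montanari, 2022). List the messages by step and, within a step, by sender. Replace the $l$-th message $x$ by the path $\tau\mapsto x\tau+B_\tau$, $\tau\ge0$, where $B$ is an independent Brownian motion. Change time so that this path occupies the *slot* $[l-1,l)$. The message is recovered as the limiting slope of the path. The Brownian motions will be part of $\omega$, so the algorithm is unchanged.

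A *transcript* $h$ is a sequence of such paths. The *honest rule given $h$* continues the current path according to its conditional law, when the message is drawn from the sender's kernel evaluated on $h$. Let $P$ be the law of $h$ when all agents follow this rule.

If the kernel is $K$, the law of the path $\pi$ on $[0,\tau]$ has the positive density $\int e^{x\pi_\tau-x^2\tau/2}K(dx)$ with respect to Wiener measure. Hence $P$-martingales are continuous inside the slots, and they are continuous at the ends by martingale convergence. For the same reason, the likelihood ratio of two honest rules is continuous, with values in $[0,\infty]$.

**The weight of a transcript.** Draw final values for all $n$ agents from their kernels, and let $E$ be the event that their median lies in $\mathcal B$. Since $n>2f$, we have $E=\{\theta_\infty\in\mathcal B\}$ almost surely under every attack.

Let $M_t(h)$ be the probability of $E$ if all agents continue $h$ honestly after time $t$. It is defined by the kernels for every history, and is right-continuous along all transcripts used below. Put $U_t=2\min\{M_t,1-M_t\}$.

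Under $P$, the final values are equal and conditionally independent given $h$, so they are functions of $h$. Therefore $M_t\to\mathbf 1_E$, and the continuous function $\mathbb E_PU_t$ tends to zero.

Let $T>0$ satisfy $u:=e^{-T}\le U_0$. Choose $t_0$ with $\mathbb E_PU_{t_0}=u$, and an integer $t_1>t_0$ with $\mathbb E_PU_{t_1}\le u/2$. Define
$$Y=\sup_{t_0\le t\le t_1}U_t,\qquad W=\max\{Y,u\}^2,\qquad q=\mathbb E_PW,\qquad dQ=\frac Wq\,dP.$$

**Lemma 4.** *We have $P\{W=1\}\ge u/2$, $\ u/2\le q\le3u$, and $Q\{W<\sqrt u\}\le6u^{1/4}$.*

**Proof.** From $t_0$ until $M$ hits $1/2$, the process $U$ is a martingale. Hence $u\le P\{Y=1\}+\mathbb E_PU_{t_1}$, which gives the first claim and $q\ge u/2$.

Since $U$ is a supermartingale, $P\{Y\ge a\}\le u/a$. Integrating gives $\mathbb E_P[W;Y\le a]\le u^2+2ua$. Take $a=1$ and $a=u^{1/4}$. ∎

**Double attacks.** A *double attack* is a randomized rule by which $\mathcal F$, watching the non-faulty paths, produces in real time two versions of its own paths. Together with the non-faulty paths, these form two transcripts $h$ and $h'$.

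Let $\mathbf P$ be the law of $(h,h')$ when $\mathcal F$ sends the messages of $h$, and $\mathbf P'$ the law when it sends those of $h'$. The likelihood ratio $G_t=d\mathbf P/d\mathbf P'$ up to time $t$ involves only the non-faulty paths. It compares the honest rule given $h$ with the honest rule given $h'$.

**Lemma 5.** *For every double attack, outside an event of $\mathbf P$-probability at most $\beta:=6\kappa/u$,*
$$|\ln G_t|<3\varepsilon\quad\text{for all }t\le t_1,\qquad W(h)\le e^{12\varepsilon}W(h').$$

**Proof.** Consider the event that $G$ first leaves $(e^{-3\varepsilon},e^{3\varepsilon})$ at the upper end, by time $t_1$. By continuity and Lemma 3, it has $\mathbf P$-probability at most $\kappa$. For the lower end, exchange $\mathbf P$ and $\mathbf P'$, and note that $\mathbf P\le\mathbf P'$ on that event.

Let $\sigma$ be the first time at which $M_t(h)\ge\max\{e^{6\varepsilon}M_t(h'),u/2\}$. Let $O$ be the event that $\sigma\le t_1$ and $|\ln G_t|<3\varepsilon$ up to $\sigma$. Modify both attacks so that, after $\sigma$, they follow the honest rule on the transcript being sent. Then
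$$\mathbf P(O\cap E)=\mathbf E[M_\sigma(h);O]\ge e^{3\varepsilon}\,\mathbf E[M_\sigma(h')/G_\sigma;O]=e^{3\varepsilon}\,\mathbf P'(O\cap E).$$
Lemma 3 gives $(u/2)\mathbf P(O)\le\kappa$. The same argument applies to $1-M$ and the complement of $E$.

The four exceptional events have total probability at most $2\kappa+4\kappa/u\le\beta$. Outside them, $U_t(h)\le\max\{e^{6\varepsilon}U_t(h'),u\}$ for all $t\le t_1$. This implies the bound on $W$. ∎

**Tilting.** Partition the agents into $m$ groups, and let $H_t\in[u^2,1]$ be the expectation of $W$ under honest continuation from time $t$. Let $\ln R_j(t)$ be the total increment of $\ln H$ during the slots of group $j$ up to time $t$. Each $R_j$ is a bounded positive continuous $P$-martingale that starts at $1$ and moves only in the slots of group $j$. Writing $R_j=R_j(t_1)$, we have
$$\prod_{j=1}^mR_j=W/q.\tag{2}$$

A group can *tilt* its paths by any bounded nonnegative martingale that starts at $1$ and moves only in its slots. This multiplies the density of $h$ by that martingale. Tilts by different groups multiply.

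### 6.2 Pure differential privacy

**Proposition 4.** *Let $\varepsilon>0$ and $1\le f<n/2$. On any digraph:*

*(i) every $(\varepsilon,0)$-private consensus algorithm has, without faults, a deterministic consensus value that does not depend on $\theta_0$;*

*(ii) every informative $(\varepsilon,\gamma)$-private consensus algorithm has $\gamma\ge e^{-100(1+\varepsilon)n/f}$.*

**Proof.** Use $m=\lceil n/f\rceil$ groups of size at most $f$. Let group $j$ tilt its paths in $h$ by $R_j$, and generate its paths in $h'$ by the honest rule given $h'$. Then $h$ has law $R_j\,dP$ under $\mathbf P$, and $h'$ has law $P$ under $\mathbf P'$. Lemma 5 gives $\mathbb E_P[WR_j]\le\beta+e^{15\varepsilon}q$.

As in Goldreich et al. (1998), average over $j$ and use (2) with the arithmetic–geometric mean inequality. Since $P\{W=1\}\ge q/6$, we obtain
$$\frac q6\,q^{-1/m}\le\mathbb E_P\big[W(W/q)^{1/m}\big]\le\beta+e^{15\varepsilon}q.$$
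If $\beta\le q$, this implies $T\le m(15\varepsilon+\ln12)+\ln3$. So whenever $T\ge15m(1+\varepsilon)$ and $e^{-T}\le U_0$, we must have $\beta>q\ge u/2$. This gives
$$\gamma>\frac{1-e^{-\varepsilon}}{12(1+e^\varepsilon)}\,e^{-2T}.\tag{3}$$

*Proof of (i).* If $\gamma=0$, then (3) forces $U_0=0$ for every $\theta_0$ and $\mathcal B$. So $\theta_\infty$ is deterministic. By (1), its value is the same at adjacent initial conditions, and hence at all of them.

*Proof of (ii).* We may assume $\gamma\le1/4$. Join the two initial conditions in the definition of an informative algorithm by a chain of adjacent ones. Two consecutive members give $E$ probabilities $p\ge1/2\ge p'$, and (1) gives $p'\ge e^{-\varepsilon}/4$. Thus we can choose $\theta_0$ and $\mathcal B$ with
$$U_0\ge e^{-\varepsilon}/2.\tag{4}$$
For $\varepsilon\ge1$, take $T=30m\varepsilon$ in (3). Since $3\le m\le1.5n/f$, we get $\gamma\ge e^{-62m\varepsilon}\ge e^{-100\varepsilon n/f}$. For general $\varepsilon$, apply this with $1+\varepsilon$ in place of $\varepsilon$. ∎

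**Remark 1.** Robustness of the topology does not make the leak small. Take a complete digraph on $4f+1$ agents, and add any number of agents that only listen to all of them. Of two disjoint nonempty sets, one contains at most $2f$ core agents, so the digraph is $(2f+1)$-robust. Yet Proposition 4, applied to the core, gives $\gamma\ge e^{-500(1+\varepsilon)}$ for every informative algorithm and every $n$.

### 6.3 Many faulty agents

A fixed group may have little influence on a given execution. To improve Proposition 4, we activate groups according to the influence they turn out to have. A union bound then brings us back to fixed faulty sets.

**Proposition 5.** *Let $\varepsilon\le10^{-5}$, and let $s$ be an integer with $\ln(1/\varepsilon)\le s<f$. On any digraph, every informative $(\varepsilon,\gamma)$-private consensus algorithm has $\gamma\ge e^{-6T}$, where*
$$T=10^9\,\frac{\varepsilon^2n}{fs}+10s\ln n.$$

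**Proof.** Suppose that $\gamma<e^{-6T}$. Choose $\theta_0$ and $\mathcal B$ as in (4), and construct $W$ with this $T$. Since $\varepsilon\ge e^{-s}$, we have
$$\beta\le13\gamma e^T/\varepsilon\le e^{-4T},\qquad 7e^{-T/4}\le\varepsilon,\qquad 2se^{-2T}\le\varepsilon.$$

Partition the agents into $m\le\min\{n,5sn/f\}$ groups of size at most $\lfloor f/(s+1)\rfloor$. Any $s+1$ groups form an admissible faulty set. Put $\zeta=100\varepsilon/T$, and let $\xi\le\varepsilon/(6m)$ be the reciprocal of an integer. All processes below run until time $t_1$.

*Step 1: an experiment with random activations.* Independently, each group draws a level $\lambda\in\{\xi,2\xi,\dots,1\}$, each with probability $\zeta\xi$. With the remaining probability $1-\zeta$ it draws no level. Group $j$ becomes *active* when $R_j(t)$, computed on $h$, first equals its level.

Until then, the group follows the honest rule given $h$, and its paths are copied into $h'$. Afterwards, it tilts its paths in $h$ by the martingale $(R_j(t)-\lambda+\xi)/\xi$, stopped at zero. It continues its paths in $h'$ separately, by the honest rule given $h'$.

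Call the law of this experiment $I$, and let $\mathcal A$ be the final set of active groups. Put $a_j=\min_tR_j(t)$, let $b_j$ be the largest multiple of $\xi$ strictly below $a_j$, and set $\alpha_j=1-\zeta+\zeta b_j$.

The levels up to $b_j$ are never reached. Among the others, only $b_j+\xi$ ends with a nonzero tilt. Hence, under $I$, the density of $(h,\mathcal A)$ relative to $P$ is
$$\prod_{j\notin\mathcal A}\alpha_j\prod_{j\in\mathcal A}\zeta(R_j-b_j).\tag{5}$$
Moreover, a group $j\in\mathcal A$ is activated at the first time $\tau_j$ at which $R_j(t)=b_j+\xi$. This time is a function of $h$.

Let $\ell_j(t)$ be the log-likelihood ratio of the paths of group $j$ up to time $t$, for the honest rule given $h$ against the honest rule given $h'$. It is frozen when the group becomes active. Put $S_j(t)=\max_{t'\le t}\ell_j(t')$, $S_j=S_j(t_1)$ and $\Lambda=\exp\sum_j\ell_j(t_1)$.

If inactive groups followed the honest rule given $h'$ instead, then $h'$ would have law $P$. The absolutely continuous part of that modified experiment has density $1/\Lambda$ relative to $I$. Therefore
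$$\mathbb E_I\big[W(h')/\Lambda\big]\le q.\tag{6}$$

*Step 2: a change of measure.* Define a law $\nu$ as follows. Draw $h\sim Q$. Put each $j$ in $\mathcal A$ independently with probability $p_j=(1-\alpha_jR_j^{-\zeta})^+$. Then draw $h'$ given $(h,\mathcal A)$ as in $I$.

By concavity, $R_j^\zeta\le1-\zeta+\zeta R_j=\alpha_j+\zeta(R_j-b_j)$. Hence
$$1-p_j\le\alpha_jR_j^{-\zeta},\qquad p_j\le\zeta(R_j-b_j)R_j^{-\zeta}.$$
By (2) and (5), it follows that $d\nu/dI\le(W(h)/q)^{1-\zeta}\le2e^T$. Combining this with (6) gives
$$\mathbb E_\nu\Big[\Big(\frac{W(h)}q\Big)^{\zeta}\,\frac{W(h')}{W(h)}\,\frac1\Lambda\Big]\le1.\tag{7}$$
The remaining steps show that the left side exceeds $1$.

*Step 3: what privacy implies.* Call an outcome *regular* if the following bounds hold for all $t\le t_1$:
$$W(h)\le e^{12\varepsilon}W(h'),\qquad\Big|\sum_{j\notin\mathcal A}\ell_j(t)\Big|<3\varepsilon,\qquad\max_{j\notin\mathcal A}|\ell_j(t)|<6\varepsilon,\tag{8}$$
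$$\sum_{j\notin\mathcal A}S_j^2\le(121\varepsilon)^2T.\tag{9}$$

Fix a set $A$ of at most $s$ groups, and erase the levels of all other groups. The resulting experiment $I_A$ can be coupled with $I$ so that they agree on $\{\mathcal A=A\}$. It is a double attack by $A$, with $\ln G=\ell:=\sum_{j\notin A}\ell_j$. For each $j\notin A$ it is also a double attack by $A\cup\{j\}$, with $\ln G=\ell-\ell_j$. By Lemma 5, the bounds (8), with $A$ in place of $\mathcal A$, fail with $I_A$-probability at most $(m+1)\beta$.

Stop when either of the last two bounds in (8) first fails. Until then $e^{-\ell}$ is a martingale, so $\ell=Z+\langle Z\rangle/2$ for a continuous local martingale $Z$. Put
$$V(t)=\sum_{j\notin A}\big[\ell_j(t)^2+(S_j(t)-\ell_j(t))^2\big]-4\ell(t)^2.$$
The maximum $S_j(t)$ increases only when it equals $\ell_j(t)$. So in a slot of $j\notin A$, Itô's formula gives
$$dV=v\,dZ+(v/2-2)\,d\langle Z\rangle,\qquad v=4\ell_j-2S_j-8\ell,\qquad|v|\le60\varepsilon.$$
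Thus $\exp(V/(1800\varepsilon^2))$ is a supermartingale, and $V(t_1)\le7200\varepsilon^2T$ except with probability $e^{-4T}$. Since $\sum_{j\notin A}S_j^2\le2V+8\ell^2$, this gives (9).

There are at most $(m+1)^s$ sets $A$, and $(m+1)^s(m+2)\le e^T$. Summing over $A$ and using $d\nu/dI\le2e^T$, we obtain
$$\nu\{|\mathcal A|\le s\text{ and the outcome is not regular}\}\le2e^{-2T}.\tag{10}$$

*Step 4: few groups are active.* Put
$$D_j(t)=\ln R_j(t)-\min_{t'\le t}\ln R_j(t'),\qquad\varphi(x)=e^{-x}-1+x,\qquad X(t)=\sum_j\varphi(D_j(t)).$$
Under $Q$, Girsanov's theorem gives $\ln(H/q)=Z'+\langle Z'\rangle/2$ for a continuous local martingale $Z'$. Since $\varphi'(0)=0$, in a slot of group $j$ we have
$$d\big(X-2\ln(H/q)\big)=-(1+e^{-D_j})\,dZ'-\tfrac12\,d\langle Z'\rangle.$$
Hence $e^{X/4}(H/q)^{-1/2}$ is a $Q$-supermartingale. As $H\le1$, we get $\mathbb E_Qe^{X(t_1)/4}\le q^{-1/2}$.

Call $h$ *typical* if $X(t_1)\le7T$ and $W(h)\ge e^{-T/2}$. By Markov's inequality and Lemma 4, $h$ is typical with $Q$-probability at least $1-7e^{-T/4}\ge1-\varepsilon$.

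Write $D_j=D_j(t_1)$. Since $(1-e^{-x})^2\le2\varphi(x)$ for $x\ge0$,
$$D_j\le\varphi(D_j)+\min\Big\{1,\sqrt{2\varphi(D_j)}\Big\}.\tag{11}$$
For typical $h$ this gives $\zeta D_j\le8\zeta T\le1$. Also $\alpha_j\ge(1-\xi)(1-\zeta+\zeta a_j)\ge(1-\xi)a_j^\zeta$. So the odds of activation satisfy
$$o_j:=\frac{p_j}{1-p_j}\le\frac{e^{\zeta D_j}}{1-\xi}-1\le2\zeta D_j+\frac\varepsilon m.\tag{12}$$
By (11), the Cauchy–Schwarz inequality and the choice of $T$,
$$\sum_jo_j\le2\zeta\big(7T+\sqrt{14mT}\big)+\varepsilon=1401\varepsilon+200\varepsilon\sqrt{14m/T}\le s/8.$$
Given a typical $h$, the Chernoff bound shows that $|\mathcal A|>s$ has $\nu$-probability at most $e^{-s}\le\varepsilon$.

Let $\mathcal K$ be the event that $h$ is typical and $|\mathcal A|\le s$. Let $\mathcal K^*$ be the part of $\mathcal K$ on which the outcome is regular. With (10), we have shown that $\nu(\mathcal K^*)\ge1-3\varepsilon$.

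*Step 5: the active groups before their activation.* The bounds (8) do not control the terms of $\ln\Lambda$ with $j\in\mathcal A$. Put
$$\Gamma=\sum_{j\in\mathcal A}\min\{1,\ell_j(\tau_j)^+\}.$$
Given $h$ and $\mathcal A\setminus\{j\}$, the law of $h'$ up to $\tau_j$ does not depend on whether $j\in\mathcal A$. If $j\notin\mathcal A$, then $\ell_j(\tau_j)^+\le S_j$. Moreover, removing $j$ from $\mathcal A$ preserves $\mathcal K$. Therefore
$$\mathbb E_\nu[\Gamma;\mathcal K]\le\mathbb E_\nu\Big[\sum_{j\notin\mathcal A}o_j\min\{1,S_j\};\ \mathcal K\Big].$$
On $\mathcal K^*$, by (8), (9), (11) and (12), the sum on the right is at most
$$2\zeta\big(7T\cdot6\varepsilon+\sqrt{14T}\cdot121\varepsilon\sqrt T\big)+\varepsilon\le99000\varepsilon^2+\varepsilon\le2\varepsilon.$$
On the rest of $\mathcal K$ the sum is at most $s/8$, and by (10) this part contributes at most $\varepsilon$. So $\mathbb E_\nu[\Gamma;\mathcal K]\le3\varepsilon$.

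*Step 6: conclusion.* On $\mathcal K^*$ we have
$$\Big(\frac{W(h)}q\Big)^\zeta\ge\Big(\frac{e^{T/2}}3\Big)^\zeta\ge e^{25\varepsilon},\qquad\frac{W(h')}{W(h)}\ge e^{-12\varepsilon},\qquad\frac1\Lambda\ge e^{-3\varepsilon}(1-\Gamma).$$
The left side of (7) is therefore at least $e^{10\varepsilon}(1-6\varepsilon)>1$. This contradiction proves the result. ∎

### 6.4 The optimal leak

**Theorem 2.** *Consider malicious agents on the complete digraph.*

*(i) For every fixed $\varepsilon>0$ and $f\ge1$, $\ \ln(1/\gamma^*)=\Theta(n)$ as $n\to\infty$.*

*(ii) For every fixed $0<\varepsilon\le10^{-5}$, all large $n$ and all $1\le f\le c_\varepsilon n/\ln^3n$,*
$$c_\varepsilon\Big(\frac n{f^2}+\sqrt{\frac n{f\ln^3n}}\Big)\le\ln\frac1{\gamma^*}\le C_\varepsilon\Big(\frac n{f^2}+\sqrt{\frac{n\ln n}f}\Big).$$
*In particular, $\ln(1/\gamma^*)=\Theta(n/f^2)$ for $f\le(n/\ln n)^{1/3}$.*

**Proof.** The lower bounds follow from Propositions 1 and 2 with $N=2$, using $\min\{\varepsilon,1\}$ in place of $\varepsilon$. The upper bound in (i) is Proposition 4.

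For the upper bound in (ii), let $s_0=\lceil\ln(1/\varepsilon)\rceil$. If $f\le s_0$, Proposition 4 suffices. Otherwise apply Proposition 5 with
$$s=\min\Big\{f-1,\ \max\Big\{s_0,\Big\lceil\sqrt{n/(f\ln n)}\Big\rceil\Big\}\Big\}.$$
Then $n/(fs)\le2n/f^2+\sqrt{n\ln n/f}$ and $s\ln n\le C_\varepsilon\sqrt{n\ln n/f}$. ∎

## 7 Conclusions

We asked whether non-faulty agents can agree without relaying what omniscient faulty agents know. In our model, pure differential privacy rules out every informative algorithm, even with one faulty agent. On the complete digraph with malicious agents, the additive leak can nevertheless be made very small, and Theorem 2 determines its exponent up to constant or logarithmic factors.

Four questions remain open: (i) whether Theorem 2(ii) holds for every fixed $\varepsilon$; (ii) how to close its $\ln^2n$ gap for large $f$; (iii) what the optimal leak is for Byzantine agents and for sparse digraphs; and (iv) whether the lower bounds persist when faulty agents cannot see the messages of the current step.

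## References

Ajtai, M., Linial, N., 1993. The influence of large coalitions. Combinatorica 13.

Alon, B., Omri, E., Paskin-Cherniavsky, A., 2020. MPC with friends and foes. In: CRYPTO.

*Certified Agentic Integrity: Bounding how far misbehaving agents can steer an LLM team*, 2026. arXiv:2612.43875.

Cheu, A., Smith, A., Ullman, J., 2021. Manipulation attacks in local differential privacy. In: IEEE Symposium on Security and Privacy. arXiv:1909.09630.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., Naor, M., 2006. Our data, ourselves: Privacy via distributed noise generation. In: EUROCRYPT.

Dwork, C., Rothblum, G. N., Vadhan, S., 2010. Boosting and differential privacy. In: FOCS.

El Alaoui, A., Montanari, A., 2022. An information-theoretic view of stochastic localization. IEEE Transactions on Information Theory 68.

Fiore, D., Russo, G., 2019. Resilient consensus for multi-agent systems subject to differential privacy requirements. Automatica 106. arXiv:1805.08458.

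Goldreich, O., Goldwasser, S., Linial, N., 1998. Fault-tolerant computation in the full information model. SIAM Journal on Computing 27.

Haitner, I., Karidi-Heller, Y., 2020. A tight lower bound on adaptively secure full-information coin flip. In: FOCS. arXiv:2005.01565.

Huang, Z., Mitra, S., Dullerud, G., 2012. Differentially private iterative synchronous consensus. In: ACM Workshop on Privacy in the Electronic Society.

LeBlanc, H. J., Zhang, H., Koutsoukos, X., Sundaram, S., 2013. Resilient asymptotic consensus in robust networks. IEEE Journal on Selected Areas in Communications 31.

Liu, B., Zhao, C., Chai, L., Cheng, P., Chen, J., 2024. Privacy-preserving resilient vector consensus. arXiv:2411.03633.

McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. In: FOCS.

Meka, R., 2017. Explicit resilient functions matching Ajtai–Linial. In: SODA. arXiv:1509.00092.

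Mironov, I., Stephens-Davidowitz, N., 2015. Cryptographic reverse firewalls. In: EUROCRYPT.

Nozari, E., Tallapragada, P., Cortés, J., 2017. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. Automatica 81.

Vaidya, N. H., Tseng, L., Liang, G., 2012. Iterative approximate Byzantine consensus in arbitrary directed graphs. In: PODC.
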